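# Dynamic Belief Elicitation without Self-Trust

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert is asked how his beliefs about an outcome will evolve, is asked again at finitely many later dates, and is paid once the outcome is known. Chambers and Lambert showed that truthful reporting can be made strictly optimal if the expert regards his future beliefs as correct. What does he report if he expects to update badly? Suppose his later selves hold belief trees, and let his current belief about those trees and the outcome be arbitrary. We show that a single tree is his best report in every continuous strategyproof protocol if and only if his belief can be represented by one kind of error, nested across dates: he observes a continuous statistic and conditions, as with a $p$-value, on its being at least as large as observed. We also determine when anticipated errors can be elicited. Given compact sets of possible later beliefs and an unrestricted initial belief, a continuous strategyproof protocol exists if and only if none of these sets contains a nonconstant path that is Lipschitz in total variation. Both results hold for every finite horizon and every compact metrizable outcome space.

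*Keywords:* Scoring rule; Belief tree; Non-Bayesian updating.

## 1 Introduction

A scoring rule elicits what an expert believes about an outcome. Chambers and Lambert (2017) show that one can also elicit what he believes about his own future beliefs, although these are never verified. Their expert holds a *belief tree*: a distribution over the trees he may hold tomorrow, and so on down to a distribution over outcomes.

A tree builds in an assumption. Conditional on believing tomorrow that a project has an 80% chance of success, the expert must give it an 80% chance today. An expert who knows that he is slow to change his mind would say 90%, and no tree describes him. This paper asks what the protocols elicit from such an expert, and whether another protocol could elicit his doubts about himself.

The question matters for the use of the report. Suppose an investor asks an analyst how far his assessment is likely to move next month. If the analyst distrusts his future self, his best answer may depend on how he is paid. The investor could try to rule this out by checking that his answer stays the same when she changes the protocol. We identify exactly which experts pass this check.

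Theorem 1 considers an expert whose later beliefs are trees, and whose current belief about those trees and the outcome is arbitrary. He has a common best report in all continuous strategyproof protocols if and only if his belief is a *tail distortion* of that report. With one interim date, this means that he can be described as follows. He observes a signal $S$ and a continuous statistic $U$. When $U=u$, he updates as though he had learned only $S$ and the event $U\ge u$. Foreseeing this, he reports the tree of a Bayesian who observes $S$ alone. With more dates the description is nested.

Neither $S$ nor $U$ is part of the model, and the main difficulty is to construct them from equalities between expected payoffs. Familiar biases can have this form without appearing to. For instance, with a binary outcome, an expert who moves halfway from his prior to the Bayesian posterior passes the check exactly when the distribution of that posterior is unimodal about the prior.

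Theorem 2 allows every self to distrust all his successors. It fixes compact sets of possible later beliefs and leaves the initial belief unrestricted. A continuous strategyproof protocol exists if and only if none of these sets contains a nonconstant path that is Lipschitz in total variation. One protocol works on all such domains.

Section 2 gives an example. Section 3 presents the model and the results, and Section 4 concludes. Proofs are in the Appendix.

### Related Literature

We build on Chambers and Lambert (2017), whose existence theorem covers experts who hold trees at all dates. Epstein (2006) and Epstein, Noor and Sandroni (2008) axiomatize agents who foresee their own non-Bayesian updating and exercise costly self-control. Our expert cannot control his successors, as in Strotz (1955). Bohren and Hauser (2023) ask when an updating rule and a forecast of future beliefs come from a misspecified model.

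The closest results compare miscalibrated forecasts. For a binary outcome and a single forecast, all expected proper scores can be read from a one-dimensional curve (Ehm et al., 2016; Krüger and Ziegel, 2021; Feng, Qian and Tang, 2025). This gives a test of whether a forecast scores like a calibrated one. Theorem 1 describes all the forecasts that do so, for general outcome spaces and horizons, where that curve is unavailable. To our knowledge the description is new even in the binary case.

The fact that tail distortions pass the check has several precedents. Tail events are nested in the sense of Geanakoplos (1989), who shows that such nonpartitional information cannot hurt; see also Dorst et al. (2021). The same inequality is the "be the leader" lemma (Kalai and Vempala, 2005). We obtain equality from the envelope theorem (Milgrom and Segal, 2002), much as Dekel and Lipman (2012) do when they equate costly self-control with random indulgence. Our main contribution is the converse. It adapts the superposition principle, which decomposes a flow into paths (Smirnov, 1994; Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1; Ambrosio and Trevisan, 2014). We prove the version we need.

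The impossibility half of Theorem 2 is a payoff-equivalence argument in the tradition of Holmström (1979). The possibility half is akin to results on locally flat functions on unrectifiable sets (Aliaga et al., 2022).

## 2 A Simple Example

There are three dates, $t=0,1,2$, and $X\in\{0,1\}$ is revealed at $t=2$. At $t=1$ the expert sees evidence that warrants probability $C$ for $X=1$, where $C$ is uniform on $[0,1]$. He knows at $t=0$ that he will move only halfway from his prior. His interim belief will therefore be
$$P=\tfrac14+\tfrac12C,$$
which is uniform on $[\frac14,\frac34]$.

Chambers and Lambert build their two-stage quadratic rule from options to sell $X$ at $t=1$ for a price $\alpha$. The interim self exercises such an option when $P<\alpha$. For $\alpha\in[\frac14,\frac34]$, its value at $t=0$ is
$$\mathbf E\big[(\alpha-X)\mathbf 1\{P<\alpha\}\big]=\int_0^{2\alpha-1/2}(\alpha-c)\,dc=\tfrac12\big(\alpha-\tfrac14\big).$$
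The value is $0$ for smaller $\alpha$ and $\alpha-\frac12$ for larger $\alpha$. These are exactly the valuations of a Bayesian whose posterior is $\frac14$ or $\frac34$ with equal probability. The expert's strict best response is thus to announce two posteriors that he is sure he will not hold.

To see why, let $S$ record whether $C>\frac12$, and let $U=1-|2C-1|$. Then $U$ is uniform and independent of $S$. Suppose $C=c$ and $U=u$. Someone who learns only $S$ and the event $U\ge u$ knows that $C$ lies between $\frac12$ and $c$, so his posterior is $\frac14+\frac c2$. This is the expert's belief. Someone who learns only $S$ has posterior $\frac14$ or $\frac34$. This is the expert's report. In every decision problem, what he gains from seeing $U$ is exactly what he loses from misreading it.

We make two remarks.

First, the report can omit a great deal. Let $S$ be constant, let $U$ be uniform, and let $X=\mathbf 1\{U\ge\frac12\}$. Conditioning on the tail gives $P=\min\{1,1/(2-2U)\}$. This belief reveals the outcome, since $P=1$ exactly when $X=1$. Yet the expert announces that he will learn nothing.

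Second, the elicitor may well see an interim report that contradicts the first one. What she cannot learn is whether the expert foresaw it. Penalizing contradictions does not help. It only changes the menu offered to the interim self, and the expert values the new menu as the Bayesian does.

## 3 Main Results

### 3.1 Model

The outcome lies in a compact metrizable space $\mathcal X$ with at least two points. Spaces of probability measures carry the weak-* topology, and $\langle f,\tau\rangle=\int f\,d\tau$. Define
$$H_0=\mathcal X,\qquad O_k=\Delta(H_{k-1}),\qquad H_k=O_k\times H_{k-1}.$$
An element of $O_k$ is an *outlook of level $k$*. It is the expert's joint belief, $k$ periods before the end, about his later outlooks and the outcome. Outlooks do not depend on the protocol or on past reports.

A *domain* $A$ is a sequence of nonempty compact sets $A_k\subseteq\Delta(H^A_{k-1})$, where $H_0^A=\mathcal X$ and $H_k^A=A_k\times H^A_{k-1}$. The largest domain is $O$.

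Belief trees form a domain $B$. Let $B_1=\Delta(\mathcal X)$ and
$$B_{k+1}=\{\bar\nu:\nu\in\Delta(B_k)\},\qquad\text{where }\bar\nu(dp,dh)=\nu(dp)\,p(dh).$$
Thus an expert who holds a tree agrees with his next self, conditional on that self's belief. The map $\nu\mapsto\bar\nu$ is an affine homeomorphism, so $B_k$ is a copy of the space $\Delta^k(\mathcal X)$ of Chambers and Lambert.

The expert is risk neutral. We identify a protocol with its payoff rule.

**Definition 1** *A proper rule of order $0$ is a continuous function on $\mathcal X$. A proper rule of order $k$ on $A$ is a bounded measurable function $\Pi$ on $H_k^A$ such that each section $\Pi(q,\cdot)$ is a proper rule of order $k-1$ on $A$, and*
$$\langle\Pi(p,\cdot),p\rangle\ge\langle\Pi(q,\cdot),p\rangle\qquad\text{for all }p,q\in A_k.$$
*The rule is strategyproof if, at every level, these inequalities are strict for $q\neq p$.*

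Each self reports truthfully, given that his successors will. On $B$ this is the one-step deviation form of strategyproofness in Chambers and Lambert. We write $V_\Pi(p)=\langle\Pi(p,\cdot),p\rangle$.

We also use their instruments. A *finite menu* of order $1$ is a finite set of continuous functions on $\mathcal X$, and one of order $k$ is a finite set of finite menus of order $k-1$. Choosing optimally for the reported trees, with ties broken uniformly, turns a finite menu into a proper rule on $B$. A *Secret Randomization Protocol* is a probability mixture of such rules.

### 3.2 Tail Distortions

**Definition 2** *The only tail distortion of $\beta\in B_1$ is $\beta$. For $k\ge1$, an outlook $\tau\in\Delta(H_k^B)$ is a tail distortion of $\bar\nu\in B_{k+1}$ if there are a random element $S$ of a Polish space, a uniform variable $U$ on $[0,1)$ independent of $S$, a random element $Y$ of $H_{k-1}^B$, and a measurable map $(s,u)\mapsto b(s,u)\in B_k$ such that:*

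*(a) $(b(S,U),Y)$ has law $\tau$;*

*(b) $b(S,0)$ has law $\nu$;*

*(c) for almost every $s$ and every $u\in[0,1)$, the law of $Y$ given $S=s$ and $U\ge u$ is a tail distortion of $b(s,u)$.*

Here $b(S,U)$ is the tree the expert will hold next, and $Y$ is everything that follows. When $k=1$, condition (c) reads
$$b(s,u)=\Pr(X\in\cdot\mid S=s,\ U\ge u),$$
and $\nu$ is the distribution of the Bayesian posterior given $S$. For larger $k$, the recursion lets later selves make the same kind of error. Every tree is a tail distortion of itself: let $S$ be the next tree and let $U$ be noise.

### 3.3 Characterization

Suppose the later selves hold trees and the first self has outlook $\tau\in\Delta(H_k^B)$. In a strategyproof rule $\Pi$ of order $k+1$ on $B$, he must report some tree $q$, and he then expects $\langle\Pi(q,\cdot),\tau\rangle$.

**Theorem 1** *Let $k\ge1$, $\tau\in\Delta(H_k^B)$ and $\beta\in B_{k+1}$. The following are equivalent.*

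*(i) The tree $\beta$ is an optimal first report for $\tau$ in every continuous strategyproof rule of order $k+1$ on $B$.*

*(ii) $\langle\Pi,\tau\rangle=\langle\Pi,\beta\rangle$ for every continuous proper rule $\Pi$ of order $k$ on $B$.*

*(iii) The outlook $\tau$ is a tail distortion of $\beta$.*

*In that case the equality in (ii) also holds for every finite menu of order $k$. Moreover, $\beta$ is the unique optimal first report in every strategyproof rule on $B$ that is continuous or is a Secret Randomization Protocol.*

The proof is in Appendix A.3. To see where $S$ and $U$ come from, take one interim date and finitely many outcomes, and write $\beta=\bar\nu$. Let $P$ be the interim belief, and let $c(P)$ be the distribution that the first self assigns to the outcome given $P$. Applied to smooth scoring rules, (ii) says that
$$\mathbf E\big[\phi(P)+\nabla\phi(P)\cdot(c(P)-P)\big]=\int\phi\,d\nu$$
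for all smooth $\phi$. This is a balance equation. Mass enters according to $\nu$, moves with velocity $p-c(p)$, and leaves at unit rate. The law of $P$ is a steady state.

We can therefore regard $P$ as the position of a random path at an independent exponential time. The path is $S$, and the quantile of the time is $U$. Integrating the equation of motion shows that each point of the path is the average of $c$ over the remainder of the path, which is tail conditioning. The proof must allow for a velocity with no regularity and for infinite-dimensional spaces of trees.

The same experts are characterized by their attitude to commitment.

**Corollary 1** *An outlook $\tau\in\Delta(H_k^B)$ is a tail distortion of some tree if and only if $\langle\Pi,\tau\rangle\ge\langle\Pi',\tau\rangle$ for all continuous proper rules $\Pi,\Pi'$ of order $k$ on $B$ with $V_\Pi\ge V_{\Pi'}$.*

The condition says that the expert never strictly wants to overrule a preference his next self holds at every tree. It is a preference for flexibility, which is known to yield a Bayesian representation (Dekel, Lipman and Rustichini, 2001; Takeoka, 2007). The corollary identifies the non-Bayesian outlooks that share this preference.

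### 3.4 Existence

We now ask the expert for his outlook itself, and allow disagreement among all his selves. A *Lipschitz path* in a set of measures is a map from an interval into that set which is Lipschitz for the total variation norm.

**Theorem 2** *Let $(A_1,\dots,A_k)$ be a domain and let $A_{k+1}=\Delta(H_k^A)$. A continuous strategyproof rule of order $k+1$ on $A$ exists if and only if none of $A_1,\dots,A_k$ contains a nonconstant Lipschitz path. For given $\mathcal X$ and $k$, a single continuous proper rule on $O$ is strategyproof on all such domains.*

The proof is in Appendix A.4. Along a Lipschitz path, the incentive constraints of a later self force a linear relation on payoffs. Two initial outlooks that differ by this relation cannot be separated. Conversely, from any linear relation satisfied by all continuous proper rules we can extract a nonconstant Lipschitz path.

The condition holds when the sets are countable or totally disconnected. It can also hold for connected sets. With three outcomes and one interim date, elicitation is possible if the interim belief is confined to a Koch curve, and impossible if it is confined to a segment.

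Call an outlook *finite* if it has level $1$, or if it allows only finitely many sequences of later outlooks, all of them finite.

**Corollary 2** *Under the single rule of Theorem 2, an expert with a finite outlook strictly prefers reporting it to reporting any other finite outlook, at every date and after any reports.*

### 3.5 Discussion

**Underreaction and Overreaction.** Let $\mathcal X$ be finite and $k=1$. Let $C$ be a Bayesian posterior with mean $\bar p$, so that $X$ has law $C$ given $C$. Suppose the expert foresees the interim belief
$$P=\lambda C+(1-\lambda)\bar p\in\Delta(\mathcal X),\qquad\lambda>0.$$
Rules of this kind appear in Epstein, Noor and Sandroni (2008).

**Corollary 3** *If $\lambda>1$ and $C$ is not constant, the law of $(P,X)$ is not a tail distortion of any tree. If $\lambda<1$, it is a tail distortion of $\bar\nu$ if and only if*
$$P-\bar p\ \overset{d}{=}\ W^{(1-\lambda)/\lambda}\,(P_0-\bar p),$$
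*where $P_0$ has law $\nu$ and $W$ is uniform on $[0,1]$ and independent of $P_0$.*

The condition is the generalized unimodality of Olshen and Savage (1970). For a binary outcome and $\lambda=\frac12$, Khinchine's theorem says that such a $\nu$ exists exactly when $P$ is unimodal about $\bar p$. Thus foreseen linear overreaction always creates a demand for commitment, while foreseen underreaction may leave no trace in the initial choice.

**The Use of the Report.** A tail distortion can make the reported tree a poor forecast of later reports, but the tree still prices decisions correctly. Suppose the elicitor faces a finite menu and will act on the later reports at face value. By Theorem 1, her expected payoff under the expert's outlook is exactly the payoff she computes from the reported tree.

**Distrust at Later Dates.** Theorem 1 takes the later outlooks to be trees. A later self whose outlook is a tail distortion reports a fixed tree in the protocols covered, so earlier selves can treat him as holding that tree. The theorem can therefore be applied backward from the last date, for as long as each self passes the check.

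## 4 Conclusion

Dynamic protocols elicit the value an expert places on his future choices. If he trusts his future selves, these values determine his beliefs. If he does not, they can still be the values of a Bayesian, and when his later selves hold trees this happens exactly for tail distortions. Eliciting an unrestricted initial outlook with a continuous rule requires sets of later beliefs without nonconstant Lipschitz paths, and for compact sets this is enough. We have not treated continuous time or the size of the incentives.

## A Proofs of Section 3

### A.1 Auxiliary Lemmas

Proper rules form a convex cone that contains the constants. A proper rule on $O$ restricts to a proper rule on any domain. A proper rule also remains proper when viewed as a rule of higher order that ignores the earlier reports.

Let $\mathcal D_k\subseteq C(H_k)$ be the vector space of differences of continuous proper rules of order $k$ on $O$. It is separable in the supremum norm, and $\mathcal D_0=C(\mathcal X)$. We extend the notation $V_f(p)=\langle f(p,\cdot),p\rangle$ to $f\in\mathcal D_k$. For $p,q\in O_k$, write $p\approx q$ if $\langle f,p\rangle=\langle f,q\rangle$ for all $f\in\mathcal D_{k-1}$.

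**Lemma 1** *Let $f=(f_1,\dots,f_m)\in\mathcal D_{k-1}^m$, $\xi(p)=\langle f,p\rangle$ and $\phi\in C^2(\mathbb R^m)$. Then*
$$R(p,h)=\phi(\xi(p))+\nabla\phi(\xi(p))\cdot\big(f(h)-\xi(p)\big)\tag{1}$$
*belongs to $\mathcal D_k$, and $V_R=\phi\circ\xi$. If $\phi$ is convex on $\xi(O_k)$, there is a continuous proper rule $g$ of order $k-1$ such that $R(p,h)+g(h)$ is proper on $O$.*

**Proof.** The formula for $V_R$ is immediate. Suppose $\phi$ is convex on the compact convex set $\xi(O_k)$. Write $f_i=f_i'-f_i''$ with $f_i',f_i''$ continuous and proper. Let $L$ bound all $|\partial_i\phi|$ on $\xi(O_k)$, and put $g=L\sum_i(f_i'+f_i'')$.

Each section of $R+g$ is a constant plus a nonnegative combination of the $f_i'$ and $f_i''$, so it is proper. The loss to $p$ from reporting $q$ is
$$\phi(\xi(p))-\phi(\xi(q))-\nabla\phi(\xi(q))\cdot(\xi(p)-\xi(q))\ge0.$$
Hence $R+g$ is proper and $R\in\mathcal D_k$. A general $\phi$ is the difference of $\phi+c|\cdot|^2$ and $c|\cdot|^2$, which are both convex on $\xi(O_k)$ for large $c$. ∎

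Taking $m=1$ and $\phi(z)=z^2$ gives, for each $f\in\mathcal D_{k-1}$, a continuous proper rule $Q_f$ of order $k$. For all $\tau,q\in O_k$,
$$\langle Q_f(q,\cdot),\tau\rangle=-\langle f,\tau-q\rangle^2+(\text{a term that does not depend on }q).\tag{2}$$

**Lemma 2** *For each $n$ there is a continuous proper rule $\Pi^*$ of order $n$ on $O$ under which, at every level and after any reports, an expert with outlook $p$ strictly loses by reporting $q$ unless $p\approx q$.*

**Proof.** For each $k\le n$, take a dense sequence in $\mathcal D_{k-1}$ and view the corresponding rules $Q_f$ as rules of order $n$. Add them all, with positive weights small enough for uniform convergence. Each term contributes a nonnegative loss. If $p\not\approx q$, then (2) shows that some term contributes a positive loss. ∎

The next lemma is a version of the Stone–Weierstrass step in Chambers and Lambert. It implies that $\Pi^*$ is strategyproof on $B$.

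**Lemma 3** *For every $k\ge1$, the relation $\approx$ is equality on $B_k$, and $\{V_f:f\in\mathcal D_k\}$ is dense in $C(B_k)$.*

**Proof.** The first claim holds for $k=1$. If it holds for $k$, the functions $\phi\circ\xi$ of Lemma 1 form an algebra that contains the constants and separates the points of $B_k$. This gives the second claim for $k$. Since $\langle f,\bar\nu\rangle=\int V_f\,d\nu$, the first claim follows for $k+1$. ∎

### A.2 A Superposition Lemma

Below, a function on $\mathbb R^m$ acts on $\mathbb R^{\mathbb N}$ through the first $m$ coordinates. The proof follows the smoothing and compactness method of Ambrosio, Gigli and Savaré (2008), with an exponential clock added.

**Lemma 4** *Let $K$ be compact metrizable and let $z,w:K\to\mathbb R^{\mathbb N}$ be continuous. Let $\omega$ be a random element of $K$ and $Z_0$ a random element of $z(K)$. Suppose that, for all $m$ and all $\phi\in C^2(\mathbb R^m)$,*
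$$\mathbf E\big[\phi(z(\omega))+\nabla\phi(z(\omega))\cdot w(\omega)\big]=\mathbf E\,\phi(Z_0).\tag{3}$$
*Then some probability space carries a copy of $\omega$, a random continuous path $\gamma:[0,\infty)\to z(K)$, and a mean-one exponential variable $T$ independent of $\gamma$, such that:*

*(a) $\gamma_0$ has the law of $Z_0$, and $\gamma_T=z(\omega)$ almost surely;*

*(b) each coordinate $\gamma^i$ is Lipschitz with constant $\max_K|w_i|$;*

*(c) almost surely, for all $t\ge0$,*
$$\mathbf E\big[(z(\omega)+w(\omega))\mathbf 1\{T\ge t\}\,\big|\,\gamma\big]=e^{-t}\gamma_t.$$

**Proof.** *Step 1: a smooth approximation.* Fix $m$, keep only the first $m$ coordinates, and put $\sigma=1/m$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^m$. Let $\mu$ and $\mu_0$ be the laws of $z(\omega)+\sigma G$ and $Z_0+\sigma G$.

Let $\kappa_y$ be the law of $\omega$ given $z(\omega)+\sigma G=y$. Its density with respect to the law of $\omega$ is proportional to $\exp(-|y-z(\omega)|^2/2\sigma^2)$. Define
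$$v(y)=-\int w\,d\kappa_y.$$
This vector field is smooth, and $|v_i|\le\max_K|w_i|$. Its Jacobian is $-\sigma^{-2}\operatorname{Cov}_{\kappa_y}(w,z)$, which is bounded. So $v$ generates a global flow $\Phi_t$, and each $\Phi_t$ has bounded Jacobian.

Let $C_b^1$ be the space of bounded functions with bounded continuous gradient. For $\psi\in C_b^1$, apply (3) to the smooth function $\phi(x)=\mathbf E\,\psi(x+\sigma G)$. This gives
$$\int(\psi-v\cdot\nabla\psi)\,d\mu=\int\psi\,d\mu_0.$$
For $g\in C_b^1$, the function $\psi_t=g\circ\Phi_t$ lies in $C_b^1$ and satisfies $\partial_t\psi_t=v\cdot\nabla\psi_t$. Hence
$$\frac d{dt}\Big[e^{-t}\int\psi_t\,d\mu\Big]=-e^{-t}\int\psi_t\,d\mu_0.$$
Integrating over $t\ge 0$,
$$\int g\,d\mu=\int_0^\infty e^{-t}\int g\circ\Phi_t\,d\mu_0\,dt.\tag{4}$$

Draw $\gamma_0$ from $\mu_0$, put $\gamma_t=\Phi_t(\gamma_0)$, and draw an independent exponential $T$. By (4), $\gamma_T$ has law $\mu$. Given $(\gamma,T)$, draw $\omega$ from $\kappa_{\gamma_T}$. Then $(\omega,\gamma_T)$ has the law of $(\omega,z(\omega)+\sigma G)$, so
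$$\mathbf E|\gamma^i_T-z_i(\omega)|\le\sigma\qquad(i\le m).\tag{5}$$
Moreover $\mathbf E[w(\omega)\mid\gamma,T]=-\dot\gamma_T$, and therefore
$$\mathbf E\big[(\gamma_T+w(\omega))\mathbf 1\{T\ge t\}\,\big|\,\gamma\big]=\int_t^\infty e^{-r}(\gamma_r-\dot\gamma_r)\,dr=e^{-t}\gamma_t.\tag{6}$$

*Step 2: the limit.* Set the coordinates of $\gamma$ beyond $m$ to zero. For each $m$ we now have a law of $(\gamma,T,\omega)$ on $C([0,\infty))^{\mathbb N}\times[0,\infty)\times K$, where paths carry the topology of locally uniform convergence. Each $\gamma^i$ obeys the Lipschitz bound in (b), and $\gamma_0^i$ is bounded in $L^2$ uniformly in $m$. By the Arzelà–Ascoli theorem these laws are tight. Take a weak limit along a subsequence.

The limit retains the laws of $\omega$ and $T$, the independence of $\gamma$ and $T$, and (b). Its $\gamma_0$ has the law of $Z_0$. The function $\min\{1,|\gamma_T^i-z_i(\omega)|\}$ is bounded and continuous, so (5) gives the rest of (a). Since $T$ is independent of $\gamma$ and has a positive density, almost every path lies in the closed set $z(K)$ at almost all times, and hence at all times.

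For bounded continuous $\Psi$ and $m\ge i$, (5) and (6) give
$$\Big|\mathbf E\Big[\Psi(\gamma)\Big((z_i+w_i)(\omega)\mathbf 1\{T\ge t\}-e^{-t}\gamma^i_t\Big)\Big]\Big|\le\|\Psi\|_\infty/m.$$
The integrand is uniformly integrable, and it is continuous outside the null set $\{T=t\}$. So its expectation vanishes in the limit. This proves (c) for all rational $t$. Under a regular conditional law given $\gamma$, both sides of (c) are continuous in $t$, which proves it for all $t$. ∎

### A.3 Proof of Theorem 1

Write $\beta=\bar\nu$. We show (iii) ⇒ (ii) ⇒ (i) ⇒ $\tau\approx\beta$ ⇒ (iii).

**Part 1: (iii) implies (ii), (i) and the final claims.**

Call every proper rule of order $0$ *regular*. Call a proper rule of order $k$ on $B$ regular if its sections are regular and form a separable set in the supremum norm. Continuous proper rules are regular. By induction, finite averages of regular rules are regular. It follows that the rules of finite menus are regular, since they have finitely many sections.

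We show by induction on $k$ that (iii) implies $\langle\Pi,\tau\rangle=\langle\Pi,\beta\rangle$ for every regular $\Pi$ of order $k$. For $k=0$ this is trivial.

Let $k\ge1$. Fix $s$ such that condition (c) of Definition 2 holds and $U$ is uniform given $S=s$. Let $c_r$ be the law of $Y$ given $S=s$ and $U=r$. Put
$$m_u=\int_u^1c_r\,dr,\qquad g_u=\Pi(b(s,u),\cdot),\qquad F(u)=\sup_g\,\langle g,m_u\rangle,$$
where $g$ ranges over the sections of $\Pi$. For $u<1$, the induction hypothesis gives $\langle g,m_u\rangle=(1-u)\langle g,b(s,u)\rangle$ for every section $g$. Since $\Pi$ is proper, the supremum is attained at $g_u$. In particular $F(0)=V_\Pi(b(s,0))$. Also $F(1)=0$, and $F$ is Lipschitz because $\Pi$ is bounded.

Take a countable dense set of sections. Outside one null set of $u$, each map $u\mapsto\langle g,m_u\rangle$ with $g$ in this set has derivative $-\langle g,c_u\rangle$. By uniform approximation, the same holds for all sections outside that null set.

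Let $u\in(0,1)$ be such a point at which $F$ is differentiable. The function $r\mapsto F(r)-\langle g_u,m_r\rangle$ is minimized at $r=u$, so $F'(u)=-\langle g_u,c_u\rangle$. Hence
$$\mathbf E\big[\Pi(b(S,U),Y)\mid S=s\big]=\int_0^1\langle g_u,c_u\rangle\,du=F(0)-F(1)=V_\Pi(b(s,0)).$$
Averaging over $s$ gives $\langle\Pi,\tau\rangle=\int V_\Pi\,d\nu=\langle\Pi,\beta\rangle$. This proves (ii), and the equality for finite menus.

Under (ii), $\tau$ and $\beta$ assign the same expected payoff to each first report in a continuous strategyproof rule. So $\beta$ is uniquely optimal for $\tau$, which gives (i). Under (iii), they also assign the same payoff to each first report in a finite menu of order $k+1$. Fubini's theorem extends this to Secret Randomization Protocols, because the payoff is jointly measurable in the reports, the outcome and the menu (Chambers and Lambert, 2017, Lemma 2).

**Part 2: (i) implies $\tau\approx\beta$.**

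Let $f\in\mathcal D_k$. For $\varepsilon>0$, the rule $Q_f+\varepsilon\Pi^*$ of order $k+1$ is continuous and strategyproof on $B$. Letting $\varepsilon\to0$ in (i) shows that $\beta$ is an optimal tree for $\tau$ under $Q_f$. By (2), $\langle f,\beta\rangle$ is the point nearest to $\langle f,\tau\rangle$ in the interval
$$\{\langle f,q\rangle:q\in B_{k+1}\}=\Big[\min_{B_k}V_f,\ \max_{B_k}V_f\Big].$$
Therefore $\langle f,\tau-\beta\rangle=0$ whenever
$$\min_{B_k}V_f<\int V_f\,d\nu<\max_{B_k}V_f.\tag{7}$$

The set of $f$ satisfying (7) is open in $\mathcal D_k$. To see that it is nonempty, choose distinct points $p,p'$ of the uncountable set $B_k$ that are not atoms of $\nu$. For a compatible metric $d$, the function $d(\cdot,p)/(d(\cdot,p)+d(\cdot,p'))$ has minimum $0$, maximum $1$, and $\nu$-integral strictly between them. By Lemma 3, some $V_f$ is close enough to it to satisfy (7).

A linear functional that vanishes on a nonempty open set vanishes everywhere. So $\tau\approx\beta$.

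**Part 3: $\tau\approx\beta$ implies (iii).**

We use induction on the level. At level $1$, the relation $\approx$ is equality, so the claim holds.

Let $k\ge1$. Choose a dense sequence $f=(f_i)$ in $\mathcal D_{k-1}$, and put $\xi(p)=(\langle f_i,p\rangle)_i$. By Lemma 3 and compactness, $\xi$ is a homeomorphism from $B_k$ onto its image. Take $K=H_k^B$, let $\omega=(P,Y)$ have law $\tau$, and set
$$z(p,h)=\xi(p),\qquad w(p,h)=f(h)-\xi(p).$$
Let $Z_0=\xi(P_0)$, where $P_0$ has law $\nu$. Then (3) is the equality $\langle R,\tau\rangle=\langle R,\beta\rangle$ for the functions $R$ in (1), which holds because $R\in\mathcal D_k$.

Apply Lemma 4 and define
$$S=\gamma,\qquad U=1-e^{-T},\qquad b(\gamma,u)=\xi^{-1}\big(\gamma_{-\log(1-u)}\big).$$
Then $U$ is uniform and independent of $S$. Part (a) of the lemma gives conditions (a) and (b) of Definition 2.

Let $\ell_{s,u}\in\Delta(H^B_{k-1})$ be the law of $Y$ given $S=s$ and $U\ge u$. Since $z+w=f(h)$, part (c) of the lemma says that, for almost every $s$,
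$$\langle f_i,\ell_{s,u}\rangle=\langle f_i,b(s,u)\rangle\qquad\text{for all }i\text{ and all }u\in[0,1).$$
So $\ell_{s,u}\approx b(s,u)$. By the induction hypothesis, $\ell_{s,u}$ is a tail distortion of $b(s,u)$. This is condition (c). ∎

### A.4 Proof of Theorem 2

**Part 1: Necessity.**

Suppose $A_j$ contains a nonconstant Lipschitz path for some $j\le k$. Restricting and rescaling it, we get a path $(p_t)_{t\in[0,1]}$ with $p_0\ne p_1$ and some Lipschitz constant $L$. Put $t_i=i/n$, and define signed measures on $H_j^A$ by
$$\eta_n=\delta_{p_1}\otimes p_1-\delta_{p_0}\otimes p_0-\sum_{i=0}^{n-1}\delta_{p_{t_i}}\otimes(p_{t_{i+1}}-p_{t_i}).$$
Their norms are at most $2+L$, so a subsequence has a weak-* limit $\eta$. Each $\eta_n$ has marginal $\delta_{p_1}-\delta_{p_0}$ on $A_j$. Hence $\eta$ is nonzero and has total mass zero.

Let $\Pi$ be a continuous proper rule of order $j$ on $A$, and put $g_t=\Pi(p_t,\cdot)$. Telescoping gives
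$$\langle\Pi,\eta_n\rangle=\sum_i\langle g_{t_{i+1}}-g_{t_i},\,p_{t_{i+1}}\rangle.$$
By properness, the $i$-th term lies between $0$ and $\langle g_{t_{i+1}}-g_{t_i},\,p_{t_{i+1}}-p_{t_i}\rangle$. So
$$0\le\langle\Pi,\eta_n\rangle\le L\max_i\|g_{t_{i+1}}-g_{t_i}\|_\infty.$$
The right side tends to zero by uniform continuity. Thus $\langle\Pi,\eta\rangle=0$.

Extend $\eta$ to $H_k^A$ by fixing arbitrary values of the coordinates in $A_k,\dots,A_{j+1}$. Its positive and negative parts, once normalized, are distinct elements of $A_{k+1}$. They give the same expectation to every continuous proper rule of order $k$ on $A$. So they rank first reports identically under every continuous proper rule of order $k+1$, and no such rule is strategyproof.

**Part 2: Sufficiency.**

We show by induction on $j\le k$ that the restrictions of $\mathcal D_j$ to $H_j^A$ are dense in $C(H_j^A)$. Then $\approx$ is equality on each $A_{j+1}$, and the rule $\Pi^*$ of Lemma 2 is strategyproof on $A$.

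The case $j=0$ is trivial. Suppose the claim holds for $j-1$ and fails for $j$. By the Hahn–Banach and Riesz theorems, some signed measure $\eta$ on $H_j^A$ of norm one annihilates $\mathcal D_j$. Since $\mathcal D_j$ contains the constants, $\eta^+$ and $\eta^-$ each have mass $\frac12$.

Let $K=H_j^A\times\{-1,1\}$, and let $\omega=(P,Y,\epsilon)$ have law $\eta^+\otimes\delta_1+\eta^-\otimes\delta_{-1}$. Choose a dense sequence $f=(f_i)$ in $\mathcal D_{j-1}$, and put $\xi(p)=(\langle f_i,p\rangle)_i$. By the induction hypothesis, $\xi$ is a homeomorphism from $A_j$ onto its image. Set
$$z=\xi(P),\qquad w=\epsilon\,\big(f(Y)-\xi(P)\big).$$
Because $\eta$ annihilates the functions in (1), we have $\mathbf E[\epsilon\phi(z)+\nabla\phi(z)\cdot w]=0$. Equivalently,
$$\mathbf E[\phi(z)+\nabla\phi(z)\cdot w]=\mathbf E[(1-\epsilon)\phi(z)]=\mathbf E[\phi(z)\mid\epsilon=-1].$$
So Lemma 4 applies, with $Z_0$ distributed as $z$ given $\epsilon=-1$.

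Let $p_t=\xi^{-1}(\gamma_t)\in A_j$. By part (b) of the lemma,
$$|\langle f_i,p_t-p_r\rangle|\le2\,|t-r|\max_{H_{j-1}^A}|f_i|.$$
The $f_i$ are dense in $C(H_{j-1}^A)$, so $(p_t)$ is Lipschitz in total variation. By assumption it is constant, and by part (a) it equals $P$ at all times.

This has two consequences for any $a\in C(A_j)$. First, $z=\gamma_0$ has the law of $Z_0$, so $\mathbf E[\epsilon\,a(P)]=0$. Second, part (c) at $t=0$ gives $\mathbf E[w\mid P]=0$, so
$$\int a(p)f_i(h)\,d\eta=\mathbf E[\epsilon\,a(P)f_i(Y)]=\mathbf E[\epsilon\,a(P)\xi_i(P)]=0,$$
where the last step applies the first consequence to $a\xi_i$. The products $a(p)f_i(h)$ span a dense subspace of $C(H_j^A)$. Hence $\eta=0$, a contradiction. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** If $\tau$ is a tail distortion of $\bar\nu$, then $\langle\Pi,\tau\rangle=\int V_\Pi\,d\nu$ by Theorem 1, and the condition follows.

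Conversely, the condition implies that $\langle f,\tau\rangle\ge0$ whenever $f\in\mathcal D_k$ and $V_f\ge0$ on $B_k$. So $V_f\mapsto\langle f,\tau\rangle$ is a well-defined positive linear functional that maps $1$ to $1$. By Lemma 3 its domain is dense in $C(B_k)$, so it is integration against some $\nu\in\Delta(B_k)$. Thus $\tau\approx\bar\nu$, and Part 3 of Appendix A.3 applies. ∎

**Corollary 2.** At level $1$, the relation $\approx$ is equality. Given two distinct finite outlooks of level $n\ge2$, let $A_j$, for $j<n$, be the set of level-$j$ outlooks that they allow, directly or through other outlooks. These finite sets form a domain, and both outlooks lie in $\Delta(H_{n-1}^A)$. By Part 2 of Appendix A.4, the two outlooks are not related by $\approx$. Lemma 2 gives the claim. ∎

**Corollary 3.** Put $\theta=(1-\lambda)/\lambda$, so that $C-P=\theta(P-\bar p)$. Suppose the law of $(P,X)$ is a tail distortion of $\bar\nu$. Apply (ii) to (1), taking the $f_i$ to be the indicators of the outcomes. If $\phi$ is a homogeneous polynomial of degree $m$ in $p-\bar p$, Euler's identity gives
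$$(1+m\theta)\,\mathbf E\,\phi(P)=\mathbf E\,\phi(P_0).$$

If $\lambda>1$, then $\theta<0$. Taking $\phi(p)=|p-\bar p|^m$ with $m$ even and large forces $P=\bar p$ almost surely, so $C$ is constant.

If $\lambda<1$, then $\mathbf E\,W^{m\theta}=1/(1+m\theta)$. So the bounded random vectors $P-\bar p$ and $W^\theta(P_0-\bar p)$ have the same moments, and hence the same law.

Conversely, let $\lambda<1$ and suppose the two laws agree. Realize $P=\bar p+W^\theta(P_0-\bar p)$, and given $(P_0,W)$ draw $X$ from $C=\bar p+(1+\theta)(P-\bar p)$. Put $S=P_0$ and $U=1-W$. Then
$$\Pr(X\in\cdot\mid S=s,\ U\ge u)=\bar p+(1-u)^\theta(s-\bar p).$$
Calling the right side $b(s,u)$, we have $b(S,U)=P$ and $b(S,0)=P_0$, as Definition 2 requires. ∎
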